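# Inference on Extreme Systemic Risk Forecasts under Dynamic Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoga (2023) proved that extreme value forecasts of the marginal expected shortfall (MES) are asymptotically normal when the volatility matrix is diagonal. We prove asymptotic normality for general invertible volatility matrices, such as those of DCC and BEKK models. Portfolio weights may vary over time, and the innovations need neither a density nor dependent components. A closed-form standard error is valid for every degree of extrapolation. A multiplier bootstrap gives bands that are simultaneous over portfolios, risk levels and thresholds. In the diagonal case we recover Hoga's theorem under weaker conditions, and we remove a restriction that kept its convergence rate below $n^{1/4}$.

## 1 Motivation

When markets fall sharply, supervisors need to know how much each institution stands to lose. The marginal expected shortfall (MES) of Acharya et al. (2017) measures this by the institution's expected loss, given that the loss of the system exceeds its $(1-p)$-quantile. Forecasting it is hard for two reasons. The relevant $p$ is so small that few observations, if any, fall into the conditioning event. In addition, volatilities and correlations move from day to day. This is why Brownlees and Engle (2017) base their systemic risk forecasts on the dynamic conditional correlation (DCC) model of Engle (2002).

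Hoga (2023) applies the extreme value estimator of Cai et al. (2015) to the $k$ most extreme of $n$ volatility-filtered observations. His Theorem 1 shows that the resulting forecast is asymptotically normal. It has three limitations. First, the volatility matrix must be diagonal, so conditional correlations are constant. His Remark 1 sets DCC models aside, partly because the method relies on tail dependence between the components of the innovations. Second, the theorem yields a confidence interval only if $k/(np)\to\infty$, and he lists the remaining case as unsolved. Third, its conditions on $k$ keep the convergence rate below $n^{1/4}$, and far below it for realistic tails.

We remove all three limitations. Our Theorem 1 is a studentized central limit theorem for general volatility matrices and every degree of extrapolation. Corollary 1 specializes it to Hoga's forecast. In an example with a $t_5$-type right tail, it raises the attainable rate exponent from $2/39$ to $2/9$. Theorem 2 makes the inference simultaneous over portfolios, levels and thresholds, so that all three may be chosen after seeing the data. Like Hoga, we take as given a stationary volatility model and a convergence rate for its parameter estimator.

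The closest other work on extreme MES concerns unconditional risk. Davison et al. (2023) allow $\beta$-mixing data, but they assume $k/(np)\to\infty$ and essentially keep the restriction on $k$. Padoan et al. (2023) avoid that restriction with a different estimator. They treat a fixed portfolio under second-order conditions on a density, again with $k/(np)\to\infty$. Mainik and Rüschendorf (2010) estimate an extreme risk index uniformly over portfolios for i.i.d. data.

For conditional risk at fixed levels, Francq and Zakoïan (2018, 2025) give limit theory for portfolio Value-at-Risk and for CoVaR. Work presented by Leymarie (2025) covers MES under time-varying dependence, though its abstract does not mention extreme levels. Nolde and Zhang (2020) and Wang et al. (2026) combine extreme value estimators of CoVaR with bivariate GARCH filters. We know of no earlier limit law for extreme MES forecasts with a non-diagonal volatility matrix.

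The main difficulty is that a non-diagonal filter mixes the coordinates of the innovations. A huge value in one coordinate can then push a residual across the boundary of the conditioning event, and that boundary is itself random. We bound the mass near the boundary by an increment of the MES vector. This uses the fact that MES is the gradient of a convex function, which is familiar from capital allocation (Tasche, 1999). The condition that justifies extrapolation thus also controls the filtering error.

Section 2 sets out the model and the forecast. Sections 3 and 4 treat pointwise and simultaneous inference, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_j$ for the unit vectors, $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The integral of $f$ against a measure $m$ is $mf$. The constant $K$ may change between appearances, and "w.p.a. 1" means with probability approaching one.

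### 2.1 The data-generating process

The losses on a fixed number $D$ of assets satisfy
$$Z_t=\Sigma_t\varepsilon_t,\qquad t\in\mathbb Z,\tag{1}$$
where the $\varepsilon_t$ are i.i.d. copies of a vector $\varepsilon=(\varepsilon^{(1)},\dots,\varepsilon^{(D)})'$. Let $\mathcal F_t=\sigma(\varepsilon_t,\varepsilon_{t-1},\dots)$. A sequence of random vectors or events is *causal* if its $t$-th term is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$. We assume that $(\Sigma_{t+1})$ is causal and that $\Sigma_t$ is invertible.

For $\mathcal F_n$-measurable weights $v$ and $w$, the institution loses $v'Z_{n+1}$ and the system loses $w'Z_{n+1}$. Let $q_p(b)$ be the $(1-p)$-quantile of $b'\varepsilon$. The MES given $\mathcal F_n$ is then
$$\theta_{n,p}(v,w)=\theta_p(\Sigma_{n+1}'v,\Sigma_{n+1}'w),\qquad \theta_p(a,b)=\mathrm E[a'\varepsilon\mid b'\varepsilon>q_p(b)].\tag{2}$$
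Hoga (2023) considers $D=2$, diagonal $\Sigma_t$ and $(v,w)=(e_2,e_1)$. In that case (2) is a volatility times one unknown number. In general it is an unknown function evaluated at a random point.

**Remark 1.** Different square roots of a conditional covariance matrix give different values of the MES (Hoga, 2023, Example 1). We regard the root as part of the model. A constant rotation of it need not be identified, because it is absorbed into the law of $\varepsilon$.

### 2.2 Model assumptions

Let $\widehat\Sigma_1,\dots,\widehat\Sigma_{n+1}$ be the fitted volatility matrices at time $n$.

**Assumption 1.** There are $\xi\in(0,1/2]$ and a causal sequence $(L_{t+1})$ with $L_t\ge1$ and $\mathrm EL_t^{1/\xi}<\infty$ such that
$$\max_{1\le t\le n+1}\|\Sigma_t^{-1}\widehat\Sigma_t-I\|/L_t=O_{\mathrm P}(n^{-\xi}).$$

Hoga's Assumptions 1–3 imply this by the mean value theorem, with $L_t$ a multiple of one plus the product of the two suprema in his Assumption 2. They give $L_t$ a moment of any prescribed order. For a $\sqrt n$-consistent estimator we need only two moments, which lets us cover non-diagonal models.

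**Proposition 1.** *Let $\Sigma_t$ be the symmetric root or the Cholesky factor of a matrix $H_t(\vartheta^\circ)$ from (a) or (b) below, where $\Omega$ is positive definite. Suppose $\widehat\vartheta-\vartheta^\circ=O_{\mathrm P}(n^{-\xi})$. Compute $\widehat\Sigma_t$ by running the recursion at $\widehat\vartheta$ from fixed positive (definite) values at time $-\ell_n$, where $\ell_n/\log n\to\infty$ and $\ell_n=O(n)$. Then Assumption 1 holds in each of the following cases.*

*(a) BEKK (Engle and Kroner, 1995): $H_t=\Omega+\Pi_1Z_{t-1}Z_{t-1}'\Pi_1'+\Pi_2H_{t-1}\Pi_2'$, the spectral radius of $\Pi_2$ is below one, and $\mathrm E\|Z_t\|^{1/\xi}<\infty$.*

*(b) DCC: $H_t=V_tQ_tV_t$ with $V_t=\operatorname{diag}(\sigma_{t,i}/\sqrt{Q_{t,ii}})$, where*
$$\sigma_{t,i}^2=\omega_i+\pi_{1i}Z_{t-1,i}^2+\pi_{2i}\sigma_{t-1,i}^2,\qquad Q_t=\Omega+\pi_1\eta_{t-1}\eta_{t-1}'+\pi_2Q_{t-1},$$
*and $\eta_{t,i}=Z_{t,i}/\sigma_{t,i}$. The scalar coefficients are positive and $\pi_2,\pi_{2i}<1$. Moreover, $Z_t$ has a moment of some positive order, and $\varepsilon$ has a moment of some order above $1/\xi$.*

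**Proof:** See Appendix F.

Next, we assume multivariate regular variation.

**Assumption 2.** There are $\gamma\in(0,1/2)$ and a nonzero measure $\nu$ on $\mathbb R^D\setminus\{0\}$ such that $s\mathrm P\{s^{-\gamma}\varepsilon\in E\}\to\nu(E)<\infty$, as $s\to\infty$, for all Borel sets $E$ bounded away from zero with $\nu(\partial E)=0$.

Put $\alpha=1/\gamma$. In polar coordinates, $\nu$ equals $\alpha r^{-\alpha-1}\mathrm dr\,\Xi(\mathrm dx)$ for a finite measure $\Xi$ on the unit sphere. Hence
$$\begin{aligned}
\lambda(b)&:=\nu\{z:b'z>1\}=\int\{(b'x)^+\}^{\alpha}\,\Xi(\mathrm dx),\\
\mu(b)&:=\int_{b'z>1}z\,\nu(\mathrm dz)=\frac1{1-\gamma}\int x\{(b'x)^+\}^{\alpha-1}\,\Xi(\mathrm dx).
\end{aligned}$$
These functions are positively homogeneous of degrees $\alpha$ and $\alpha-1$. They are locally Lipschitz because $\alpha>2$.

**Assumption 3.** For some nonincreasing function $A$, one of the following holds as $s\to\infty$.

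(I) $\sup_{\|b\|=1}\big\|s^{1-\gamma}\mathrm E[\varepsilon1\{b'\varepsilon>s^\gamma\}]-\mu(b)\big\|=O(A(s))$. In this case put
$$\mathcal O=\{(a,b):a'\mu(b)\ne0,\ \lambda(a)>0\}.$$

(II) $D=2$, the matrices $\Sigma_t$ and $\widehat\Sigma_t$ are diagonal with positive diagonal entries, and $e_2'\mu(e_1)\ne0$, $\lambda(e_2)>0$. Each of
$$s\mathrm P\{\varepsilon^{(i)}>s^\gamma\}\ (i=1,2),\qquad s^{1-\gamma}\mathrm E[\varepsilon^{(2)}1\{\varepsilon^{(1)}>s^\gamma\}],\qquad s^{1-\gamma}\mathrm E[|\varepsilon^{(2)}|1\{\varepsilon^{(1)}>s^\gamma\}]$$
is within $O(A(s))$ of its limit. In this case put $\mathcal O=\{(xe_2,ye_1):x,y>0\}$.

Case (I) is the main one. It says only how fast tail expectations approach a power law, and $\Xi$ may be discrete. Case (II) is used to recover Hoga's setting, including unequal tail indices. For exposures in $\mathcal O$, the MES is of exact order $p^{-\gamma}$. It may be negative.

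**Assumption 4.** The integers $k=k_n$ satisfy $k\to\infty$, $k=o(n^{2\xi})$, and $\sqrt kA(cn/k)\to0$ for every $c>0$.

**Proposition 2.** *Let $\alpha>2$. If $\varepsilon$ is spherically $t_\alpha$-distributed, or has independent $t_\alpha$ components, then Assumptions 2 and 3(I) hold with $A(s)=s^{-2/\alpha}$.*

**Proof:** See Appendix F.

For these laws and $\xi=1/2$, Assumption 4 allows every $k\to\infty$ with $k=o(n^{4/(\alpha+4)})$. In the spherical case, $(\Sigma_{n+1}'v,\Sigma_{n+1}'w)\in\mathcal O$ just means that the two positions have nonzero conditional covariance.

### 2.3 MES estimator

As in filtered historical simulation (see Francq and Zakoïan, 2018), we revalue the residuals $\widehat\varepsilon_t=\widehat\Sigma_t^{-1}Z_t$ at the current volatility:
$$\widehat X_t=w'\widehat\Sigma_{n+1}\widehat\varepsilon_t,\qquad \widehat Y_t=v'\widehat\Sigma_{n+1}\widehat\varepsilon_t,\qquad t=1,\dots,n.$$
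Let $\widehat X_{(j)}$ and $\widehat Y_{(j)}$ be the $j$-th largest values. For integers $k_0$ and $k_1$ of order $k$, define the tail mean and the Hill estimator
$$\widetilde\theta=\frac1{k_0}\sum_{t=1}^n\widehat Y_t1\{\widehat X_t>\widehat X_{(k_0+1)}\},\qquad \widehat\gamma=\frac1{k_1}\sum_{j=1}^{k_1}\log\frac{\widehat Y_{(j)}}{\widehat Y_{(k_1+1)}}.$$
The extrapolation of Cai et al. (2015) gives the forecast
$$\widehat\theta_{n,p}(v,w)=d^{\widehat\gamma}\,\widetilde\theta,\qquad d=k_0/(np).\tag{3}$$
Unlike Cai et al. and Hoga, we keep the negative values of $\widehat Y_t$. Under $t$-distributed innovations they contribute to the leading term of the MES.

The standard error of the forecast on the log scale is $\widehat s=(\sum_{t=1}^n\widehat J_t^2)^{1/2}$, where
$$\widehat J_t=\frac1{k_0}\Big(\frac{\widehat Y_t}{\widetilde\theta}-1+\widehat\gamma\Big)1\{\widehat X_t>\widehat X_{(k_0+1)}\}+\frac{\log d}{k_1}\Big(\log\frac{\widehat Y_t}{\widehat Y_{(k_1+1)}}-\widehat\gamma\Big)1\{\widehat Y_t>\widehat Y_{(k_1+1)}\}.\tag{4}$$
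Finally, put
$$T_n=\widehat s^{-1}\log\{\widehat\theta_{n,p}(v,w)/\theta_{n,p}(v,w)\}.$$
In the results below, these quantities are well defined w.p.a. 1.

## 3 Asymptotic normality of MES forecasts

**Theorem 1.** *Suppose Assumptions 1–4 hold. Let $(v_t,w_t)$ be causal weights. Let $(B_t)$ be causal events of positive probability on which $(\Sigma_{t+1}'v_t,\Sigma_{t+1}'w_t)\in\mathcal O$. Let $k_0/k$ and $k_1/k$ converge in probability to constants in $(0,\infty)$, and let $p=p_n>0$ be any sequence with $np=O(k)$. Then, for $(v,w)=(v_n,w_n)$,*
$$\mathrm P\{T_n\le y\mid B_n\}\longrightarrow\Phi(y),\qquad y\in\mathbb R,$$
*where $\Phi$ is the standard normal distribution function. On $B_n$, the standard error $\widehat s$ is of exact order $(1+|\log d|)/\sqrt k$ in probability.*

**Proof:** See Appendix A.

Therefore the interval with endpoints
$$\widehat\theta_{n,p}\exp\{\pm\Phi^{-1}(1-\iota/2)\,\widehat s\}\tag{5}$$
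has asymptotic coverage $1-\iota$. There is no lower bound on $p$, and $d$ need not diverge. If the exposures lie in $\mathcal O$ almost surely, $B_n$ may be the whole sample space. Other choices of $B_n$ show that coverage also holds within a given market state, such as high volatility. Beutner et al. (2021) discuss why such conditional statements are delicate in general.

**Example 1.** Hoga's interval uses $\widehat\gamma\log(d)/\sqrt{k_1}$ in place of $\widehat s$. Take $v=w$, $k_0=k_1=k$ and a fixed $d>1$. By (A.1) and (A.2) below, the asymptotic variance of $\sqrt k\log(\widehat\theta_{n,p}/\theta_{n,p})$ is
$$\gamma^2\Big\{\log^2d+\frac{2\log d}{1-\gamma}+\frac{2(1-\gamma)}{1-2\gamma}\Big\}.$$
His interval accounts for the first term only. For $\gamma=1/5$ and $d=22.7$, its limiting coverage at nominal level 95% is about 83%. His Table 2 reports 82–83% for these values in strongly dependent designs. The limiting coverage of (5) is 95%.

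We now turn to Hoga's own setting, with $D=2$. Let $\bar F_0$ and $\bar F_1$ be the survival functions of $\varepsilon^{(1)}$ and $\varepsilon^{(2)}$, assumed continuous. Let $U_i$ be the left-continuous inverse of $1/\bar F_i$, and put
$$R_s(x,y)=s\mathrm P\{\bar F_0(\varepsilon^{(1)})\le x/s,\ \bar F_1(\varepsilon^{(2)})\le y/s\}.$$
The hypotheses of his Theorem 1 imply the following.

- **(H1)** $R_s\to R$ pointwise on $(0,\infty)^2$, and $\sup_{y>0}|R_s(1,y)-R(1,y)|/(y^\beta\wedge1)=O(s^\tau)$ for some $\beta>\gamma_1$ and $\tau<0$.
- **(H2)** For $i=0,1$, $\sup_{x\ge1}|x^{-\gamma_i}U_i(sx)/U_i(s)-1|=O(A_i(s))$. Here $\gamma_0>0$, $\gamma_1\in(0,1/2)$, and $A_i>0$ is regularly varying with index $\rho_i<0$.
- **(H3)** $\mathrm E|\varepsilon^{(2)}\wedge0|^{1/\gamma_1}<\infty$ and $k=o(p^{2\tau(1-\gamma_1)})$.
- **(H4)** $k_0=k\to\infty$, $k_1/k\to q\in(0,\infty)$, $np\le k$, and $\sqrt kA_i(n/k)\to0$ for $i=0,1$. Moreover, $k=o(n^{2\xi})$ and $k=O(n^\kappa)$ for some $\kappa<2|\tau|/(2|\tau|+1)$.

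**Corollary 1.** *Let $\Sigma_t$ and $\widehat\Sigma_t$ be diagonal with positive diagonal entries, and let $(v,w)=(e_2,e_1)$. Suppose Assumption 1 and (H1)–(H4) hold. Compute (3) and (4) with $\widehat Y_t^+$ in place of $\widehat Y_t$, so that (3) is Hoga's forecast. Then $T_n\overset d\to N(0,1)$. Furthermore,*
$$\sqrt k\log(\widehat\theta_{n,p}/\theta_{n,p})=\Theta_n+q^{-1/2}\Gamma_n\log d+o_{\mathrm P}(1+\log d),\tag{6}$$
*where $(\Theta_n,\Gamma_n)$ converges in law to a centered Gaussian pair $(\Theta,\Gamma)$ with $\operatorname{Var}(\Gamma)=\gamma_1^2$.*

**Proof:** See Appendix D.

If $q^{-1/2}\log d\to r\in[0,\infty]$, then (6) gives the limits $\Theta+r\Gamma$ and $\Theta/r+\Gamma$ of his theorem. We do not need his condition $\log d=o(\sqrt k)$. More importantly, we do not need his further condition
$$\kappa<\frac{2\gamma_1|\rho_1|}{2\gamma_1|\rho_1|+|\rho_1|+1},\tag{7}$$
which goes back to Cai et al. (2015). The right-hand side of (7) is always below $1/2$.

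To see what is gained, take $\xi=1/2$, $p=1/n$, $\gamma_1=1/5$ and $\rho_0=\rho_1=\tau=-2/5$. The marginal values are those of a $t_5$ right tail. Condition (7) requires $\kappa<4/39$, whereas Corollary 1 allows every $\kappa<4/9$. Up to arbitrarily small losses in the exponents, the forecast error thus falls from $n^{-2/39}$ to $n^{-2/9}$. The latter exponent equals $|\rho_1|/(2|\rho_1|+1)$, the optimal one for estimating a tail index (Hall and Welsh, 1984).

**Remark 2.** Neither law in Proposition 2 satisfies Hoga's hypotheses, even with diagonal volatility. Under (H2), a symmetric $\varepsilon^{(2)}$ violates the moment condition in (H3). Independent components also violate (H1), since taking $y=s$ there forces $R(1,s)\to1$.

## 4 Simultaneous inference

Weights are often chosen in light of the forecasts, and market capitalization weights need not be stationary. Thresholds are also usually chosen from the data, which can change the limit law of tail estimators (Drees et al., 2020). A simultaneous band covers all of these situations.

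Fix $C\ge1$ and a compact set $\mathcal W$ of pairs $(v,w)$. In this section, suprema run over
$$(v,w)\in\mathcal W,\qquad k_0,k_1\in[k/C,Ck]\cap\mathbb N,\qquad 0<p\le k_0/n.\tag{8}$$
Following Chernozhukov et al. (2014), draw i.i.d. standard normal variables $N_t$, independent of everything else. Let $\widehat c_n$ be the $(1-\iota)$-quantile, given the data, of
$$M_n^*=\sup\Big|\widehat s^{-1}\sum_{t=1}^nN_t\widehat J_t\Big|.$$
The volatility model does not have to be refitted.

**Theorem 2.** *Suppose Assumptions 1–4 hold. Let $(B_t)$ be causal events of positive probability on which $(\Sigma_{t+1}'v,\Sigma_{t+1}'w)\in\mathcal O$ for all $(v,w)\in\mathcal W$. Then, for every $\iota\in(0,1)$,*
$$\mathrm P\{\sup|T_n|\le\widehat c_n\mid B_n\}\longrightarrow1-\iota.$$

**Proof:** See Appendix E.

Thus the interval with endpoints $\widehat\theta_{n,p}\exp(\pm\widehat c_n\widehat s)$ has asymptotic coverage at least $1-\iota$ after any selection within (8). The choice $\mathcal W=\{(e_j,w):j=1,\dots,D\}$ gives joint intervals for all institutions in a system.

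## 5 Conclusion

Extreme MES forecasts remain asymptotically normal under dynamic correlations, and one standard error serves for every degree of extrapolation. Our results are asymptotic, and we have not studied finite-sample coverage. They assume a correctly specified volatility model of fixed dimension. They also exclude exposures for which the leading term of the MES vanishes. Such exposures, and a growing number of institutions, would require further work.

# Appendices

We use five standard results. Call a function class with envelope $F$ *polynomial* if its $L^2(Q)$ covering numbers at radius $x\|F\|_{L^2(Q)}$ are at most $Kx^{-K}$, for all $x\in(0,1)$ and all finitely supported $Q$.

- **(T1)** VC-subgraph classes are polynomial (van der Vaart, 1998, Lemma 19.15).
- **(T2)** Over a polynomial class, the expected supremum of the absolute empirical process of an i.i.d. sample from $P$ is at most $K\|F\|_{L^2(P)}$ (ibid., Lemma 19.38).
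- **(T3)** Let the classes $\{f_{n,i}\}$, with $i$ in a compact metric space, be polynomial with common constants. Suppose that $PF_n^2=O(1)$ and $PF_n^21\{F_n>x\sqrt n\}\to0$ for all $x>0$. Suppose that $\sup_{\operatorname{dist}(i,j)\le\delta_n}P(f_{n,i}-f_{n,j})^2\to0$ whenever $\delta_n\to0$, and that the covariances converge. Then the empirical process converges weakly to a Gaussian process with continuous paths (ibid., Theorem 19.28).
- **(T4)** Let a separable centered Gaussian process have covering numbers $N(x)$ in its canonical semimetric. Its expected modulus of continuity at $\delta$ is at most $K\int_0^\delta\sqrt{\log N(x)}\,\mathrm dx$ (van der Vaart and Wellner, 1996, Corollary 2.2.8).
- **(T5)** Let $M$ be the supremum of the absolute value of a separable centered Gaussian process with unit variances. If $\mathrm EM<\infty$, then $\sup_y\mathrm P\{|M-y|\le\delta\}\le4\delta(\mathrm EM+1)$ (Chernozhukov et al., 2014, Corollary 2.1).

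Our classes are jointly Borel in the argument and a compact finite-dimensional index, so the measurability conditions of these results hold.

## A Proof of Theorem 1

Put $u_n=(n/k)^\gamma$, $z_t=\varepsilon_t/u_n$ and $\widehat z_t=\widehat\varepsilon_t/u_n$. Define
$$\nu_nf=\frac1k\sum_{t=1}^nf(z_t),\qquad\widehat\nu_nf=\frac1k\sum_{t=1}^nf(\widehat z_t),\qquad\bar\nu_n=\mathrm E\nu_n,\qquad G_n=\sqrt k(\nu_n-\bar\nu_n).$$
We apply these measures to
$$f_b(z)=1\{b'z>1\},\qquad g_{a,b}(z)=a'z\,f_b(z),\qquad h_a(z)=\log\max\{a'z,1\}.$$
Their $\nu$-integrals are $\lambda(b)$, $a'\mu(b)$ and $\gamma\lambda(a)$.

For compact $\mathcal T\subset\mathcal O$, let $\mathcal G=\{f_a,f_b,g_{a,b},h_a:(a,b)\in\mathcal T\}$, indexed by four copies of $\mathcal T$. Choose $r_0>0$ so that all members of $\mathcal G$ vanish on $\|z\|\le2r_0$. Then $F(z)=K\|z\|1\{\|z\|>r_0\}$ is an envelope. The proof rests on two propositions.

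**Proposition 3.** *Under Assumptions 1–4, the following hold for every compact $\mathcal T\subset\mathcal O$.*

*(i) $G_n$ converges weakly in $\ell^\infty(\mathcal G)$ to a centered Gaussian process $W$ with continuous paths and covariance $\nu(fg)$. The convergence is joint with the $n$-th term of any causal sequence of random vectors, and the two limits are independent.*

*(ii) $\sup_{f\in\mathcal G}|\sqrt k(\widehat\nu_n-\nu)f-G_nf|=o_{\mathrm P}(1)$.*

*(iii) $\sup_{f,g\in\mathcal G}|\widehat\nu_n(fg)-\nu(fg)|=o_{\mathrm P}(1)$, and $\widehat\nu_nF^2\le K$ w.p.a. 1.*

**Proof:** See Appendix B.

For $(a,b)\in\mathcal O$ and $x_0,x_1>0$, put $b^\circ=\{x_0/\lambda(b)\}^\gamma b$ and $a^\circ=\{x_1/\lambda(a)\}^\gamma a$. Then $\lambda(b^\circ)=x_0$ and $\lambda(a^\circ)=x_1$. Define
$$\psi_0=\frac{g_{a,b^\circ}}{a'\mu(b^\circ)}-\frac{1-\gamma}{x_0}f_{b^\circ},\qquad\psi_1=\frac{h_{a^\circ}-\gamma f_{a^\circ}}{x_1}.\tag{A.1}$$
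These functions are linearly independent in $L^2(\nu)$. Indeed, $\nu\psi_1^2=\gamma^2/x_1>0$. Also, since $a'\mu(b)\neq0$, the directions $x$ with $b'x>0$ and $a'x\ne0$ have positive $\Xi$-measure. Along them $|\psi_0|$ grows linearly, while $|\psi_1|$ grows at most logarithmically.

For $\varphi\in[-\pi/2,\pi/2]$, we may therefore define
$$\psi[a,b,x_0,x_1,\varphi]=\frac{\psi_0\cos\varphi+\psi_1\sin\varphi}{\|\psi_0\cos\varphi+\psi_1\sin\varphi\|_{L^2(\nu)}}.$$
This is a linear combination of four functions whose indices and coefficients are continuous in the five arguments.

**Proposition 4.** *Suppose Assumptions 1–4 hold. Let $C\geq1$, and let $\mathcal D$ be a compact set of triples $(S,v,w)$ with $(S'v,S'w)\in\mathcal O$. Evaluate $\psi_0$, $\psi_1$ and $\psi$ at*
$$a=\Sigma_{n+1}'v,\qquad b=\Sigma_{n+1}'w,\qquad x_i=k_i/k,\qquad\varphi=\arctan\log d.$$
*Uniformly over $(v,w)$ with $(\Sigma_{n+1},v,w)\in\mathcal D$, over $k_0,k_1\in[k/C,Ck]$, and over $0<p\le Ck/n$,*
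$$\sqrt k\log(\widehat\theta_{n,p}/\theta_{n,p})=G_n\psi_0+\log d\cdot G_n\psi_1+o_{\mathrm P}(1+|\log d|),\tag{A.2}$$
$$\sqrt k\,\widehat s=\|\psi_0+\psi_1\log d\|_{L^2(\nu)}\{1+o_{\mathrm P}(1)\},\tag{A.3}$$
*and hence $T_n=G_n\psi+o_{\mathrm P}(1)$. Moreover, $\widehat J_t/\widehat s=k^{-1/2}\widehat\psi(\widehat z_t)$, where $\widehat\psi$ arises from $\psi$ by changing its indices and coefficients by terms that are uniformly $o_{\mathrm P}(1)$.*

**Proof:** See Appendix C.

**Proof of Theorem 1:** The law of $(\Sigma_{n+1},v_n,w_n)$ given $B_n$ does not depend on $n$. By inner regularity, we can remove a causal event of arbitrarily small probability from $B_n$ so that the triple lies in a compact set $\mathcal D$ as in Proposition 4. It suffices to treat the reduced events.

Every subsequence has a further subsequence along which $\arctan\log d$ converges in probability to a constant $\varphi$. Let $x_i$ be the limit of $k_i/k$. Apply Proposition 3(i) to the causal vector $(\Sigma_{n+1},v_n,w_n,1_{B_n})$. Proposition 4 and the continuous mapping theorem show that, given $B_n$,
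$$T_n\overset d\longrightarrow W\psi[S'v,S'w,x_0,x_1,\varphi],$$
where the random triple $(S,v,w)$ is independent of $W$. Given the triple, the limit is $N(0,1)$ because $\nu\psi^2=1$. This law does not depend on the subsequence. The order of $\widehat s$ follows from (A.3), linear independence and compactness. ∎

## B Proof of Proposition 3

We need three lemmas, all under Assumptions 1–4. Below, $A_n$ denotes a deterministic $o(k^{-1/2})$ sequence that may change between appearances. Put
$$c(a,b)=a'\mu(b)\lambda(b)^{\gamma-1}.$$

**Lemma 1.** *We have $\sup_{f\in\mathcal G}|\bar\nu_nf-\nu f|\le A_n$. Uniformly over $(a,b)\in\mathcal T$ and $0<p\le Ck/n$,*
$$\theta_p(a,b)=c(a,b)p^{-\gamma}\{1+O(A_n)\}.\tag{B.1}$$

**Proof:** Fix $y_0>0$. In case (I), homogeneity and the monotonicity of $A$ give
$$\|u^{\alpha-1}\mathrm E[\varepsilon1\{b'\varepsilon>u\}]-\mu(b)\|\le A_n,\tag{B.2}$$
uniformly over $u\ge y_0u_n$ and over $b$ in any bounded set. With $m(u)=\mathrm E[b'\varepsilon1\{b'\varepsilon>u\}]$, Fubini's theorem yields
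$$\mathrm P\{b'\varepsilon>u\}=\frac{m(u)}u-\int_u^\infty\frac{m(y)}{y^2}\,\mathrm dy.$$
Since $b'\mu(b)=\lambda(b)/(1-\gamma)$, we obtain
$$\begin{aligned}
&|u^\alpha\mathrm P\{a'\varepsilon>u\}-\lambda(a)|+|u^\alpha\mathrm P\{b'\varepsilon>u\}-\lambda(b)|\\
&\qquad+|u^{\alpha-1}\mathrm E[a'\varepsilon1\{b'\varepsilon>u\}]-a'\mu(b)|\le A_n
\end{aligned}\tag{B.3}$$
for $(a,b)\in\mathcal T$ and $u\ge y_0u_n$. In case (II), (B.3) follows from the assumption by rescaling.

Taking $u=u_n$ proves the first claim for $f_a$, $f_b$ and $g_{a,b}$. For $h_a$, use $h_a=\int_1^\infty f_{a/y}\,\mathrm dy/y$ and take $u=yu_n$. For small enough $y_0$, (B.3) also gives $q_p(b)=\{\lambda(b)/p\}^\gamma\{1+O(A_n)\}$. Applying (B.3) at $u=q_p(b)$ gives (B.1). ∎

Let $\mathcal B$ be the compact set of vectors that occur as $a$ or $b$ in $\mathcal T$. It does not contain zero. For $b\in\mathcal B$ and $0<\delta\le1/2$, define
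$$\chi_{b,\delta}(z)=\begin{cases}\|z\|\,1\{|b'z-1|<\delta\|z\|\}&\text{in case (I)},\\(1+|z^{(2)}|)\,1\{|b'z-1|<\delta\}&\text{in case (II)}.\end{cases}$$

**Lemma 2.** *Uniformly in $b$ and $\delta$, we have $\bar\nu_n\chi_{b,\delta}\le K\delta+A_n$.*

**Proof:** In case (I), put $\delta'=\sqrt D\delta$. By considering the largest coordinate of $z$ in absolute value, we get
$$\begin{aligned}
\chi_{b,\delta}(z)&\le\sqrt D\sum_{j=1}^D|z^{(j)}|\,1\{|b'z-1|<\delta'|z^{(j)}|\}\\
&\le\sqrt D\sum_{j=1}^Dz^{(j)}\{f_{b+\delta'e_j}(z)-f_{b-\delta'e_j}(z)\}.
\end{aligned}$$
The second inequality holds because the difference in braces is either zero or the sign of $z^{(j)}$, and it is nonzero when $|b'z-1|<\delta'|z^{(j)}|$. By (B.2),
$$\bar\nu_n\chi_{b,\delta}\le\sqrt D\sum_{j=1}^De_j'\{\mu(b+\delta'e_j)-\mu(b-\delta'e_j)\}+A_n.$$
The claim follows because $\mu$ is locally Lipschitz.

In case (II), $\chi_{b,\delta}\le(1+|z^{(2)}|)(f_{b/(1-\delta)}-f_{b/(1+\delta)})$. If $b$ is a multiple of $e_2$, then $|z^{(2)}|\le K$ wherever the right-hand side is nonzero. For either axis, the expansions in Assumption 3(II) and homogeneity give the bound. ∎

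The next lemma uses a predictable bound on the filtering error. This device is classical for residual empirical processes; see Koul and Ossiander (1994).

**Lemma 3.** *We have $\sup_{f\in\mathcal G}\sum_{t=1}^n|f(\widehat z_t)-f(z_t)|=o_{\mathrm P}(\sqrt k)$.*

**Proof:** Write $\widehat z_t=(I+\Delta_t)z_t$ with $\Delta_t=\widehat\Sigma_t^{-1}\Sigma_t-I$. Since $\mathrm EL_t^{1/\xi}<\infty$, we have $\max_{1\le t\le n+1}L_t=o_{\mathrm P}(n^\xi)$. Thus the matrices $\Sigma_t^{-1}\widehat\Sigma_t$ tend to $I$ uniformly in probability, and their inverses obey the bound in Assumption 1 as well.

Fix a small $\delta_0>0$ and put $\delta_t=(K_0n^{-\xi}L_t)\wedge\delta_0$. For large $K_0$ and $n$, the event that $\|\Delta_t\|\le\delta_t$ for all $t\le n$ has probability arbitrarily close to one. Note that $\delta_t$ is $\mathcal F_{t-1}$-measurable.

On this event, $f_b(\widehat z_t)\ne f_b(z_t)$ implies $\|z_t\|>r_0$ and $|b'z_t-1|\le\|b\|\delta_t\|z_t\|$. In case (II) it also implies $|b'z_t-1|\le2\delta_t$, because $\Delta_t$ is diagonal. Furthermore, $h_a$ is Lipschitz, and
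$$|g_{a,b}(\widehat z_t)-g_{a,b}(z_t)|\le|a'\Delta_tz_t|f_b(\widehat z_t)+|a'z_t|\,|f_b(\widehat z_t)-f_b(z_t)|.$$
Hence there is a constant $K_1$, depending only on $\mathcal T$, such that each $f\in\{f_a,f_b,g_{a,b},h_a\}$ satisfies
$$|f(\widehat z_t)-f(z_t)|\le K\{\delta_tF(z_t)+\chi_{a,K_1\delta_t}(z_t)+\chi_{b,K_1\delta_t}(z_t)\}.\tag{B.4}$$
We take $K_1\geq1$ and $\delta_0=1/(4K_1)$. The right-hand side of (B.4) no longer involves the estimator. By independence,
$$\mathrm E\sum_{t=1}^n\delta_tF(z_t)=k\,\mathrm E[\delta_1]\,\bar\nu_nF=O(kn^{-\xi})=o(\sqrt k).$$

For the other two terms, choose a $1/k$-net of $\mathcal B$ with $O(k^D)$ points. If $b^*$ is the net point nearest to $b$, then $\chi_{b,\delta}\le\chi_{b^*,\delta+K/k}$ for $\delta\le 1/4$ and large $n$. Fix $\zeta\in(\gamma,1/2)$. Assumption 2 gives $\mathrm P\{\|\varepsilon\|>y\}\le Ky^{-\alpha}$, so
$$\mathrm P\Big\{\max_{1\le t\le n}\|z_t\|>k^\zeta\Big\}\le Kk^{1-\alpha\zeta}\to0.\tag{B.5}$$
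It therefore suffices to bound, over the net, the sums of
$$\chi_t(b^*)=\chi_{b^*,K_1\delta_t+K/k}(z_t)\wedge2k^\zeta.$$
By Lemma 2, $\mathrm E[\chi_t(b^*)\mid\mathcal F_{t-1}]\le(k/n)(K\delta_t+A_n)$. Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives
$$\mathrm E\exp\Big(\frac1{2k^\zeta}\sum_{t=1}^n\big\{\chi_t(b^*)-2\mathrm E[\chi_t(b^*)\mid\mathcal F_{t-1}]\big\}\Big)\le1.$$
Markov's inequality and a union bound show that, with probability $1-O(1/k)$,
$$\max_{b^*}\sum_{t=1}^n\chi_t(b^*)\le\frac{2k}n\sum_{t=1}^n(K\delta_t+A_n)+2(D+1)k^\zeta\log k.$$
The right-hand side is $O_{\mathrm P}(kn^{-\xi})+o(\sqrt k)=o_{\mathrm P}(\sqrt k)$. ∎

**Proof of Proposition 3:** Part (ii) follows from Lemmas 1 and 3.

For (i), the restriction of $\bar\nu_n$ to $\{\|z\|>r_0\}$ converges weakly to that of $\nu$. Also $\sup_n\bar\nu_nF^m<\infty$ for $2<m<\alpha$. Each member of $\mathcal G$ is jointly continuous in its index and in $z$, except on a hyperplane $\{b'z=1\}$. Such a hyperplane is $\nu$-null, since it meets each ray at most once.

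The extended continuous mapping theorem and uniform integrability now give $\bar\nu_n(f_ng_n)\to\nu(fg)$ whenever the indices of $f_n,g_n\in\mathcal G$ converge to those of $f,g$. By compactness,
$$\sup_{f,g\in\mathcal G}|\bar\nu_n(fg)-\nu(fg)|\to0,\tag{B.6}$$
and $\nu(fg)$ is continuous in the indices.

The subgraphs of $f_b$ and $g_{a,b}$ are Boolean combinations of a fixed number of half-spaces, and $h_a$ is a monotone transform of a linear function. So $\mathcal G$ is polynomial by (T1). Apply (T3) to the functions $\sqrt{n/k}\,f(\cdot/u_n)$. The Lindeberg condition reads $\bar\nu_nF^21\{F>x\sqrt k\}\to0$ and follows from the moment bound. The covariances are $\bar\nu_n(fg)-(k/n)\bar\nu_nf\,\bar\nu_ng$, so (B.6) gives the remaining conditions. Hence $G_n$ converges to $W$.

The $n$-th term of a causal sequence can be approximated in probability, uniformly in $n$, by a fixed function of $\varepsilon_{n-j+1},\dots,\varepsilon_n$ for some fixed $j$. Deleting these $j$ observations changes $G_n$ by $o_{\mathrm P}(1)$ in supremum norm and makes it independent of the approximation. This proves the joint convergence.

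For (iii), Lemma 3 and (B.5) give
$$\sup_{f,g\in\mathcal G}|\widehat\nu_n(fg)-\nu_n(fg)|=o_{\mathrm P}(k^{\zeta-1/2}).$$
For fixed $y$, the functions $fg1\{\|z\|\le y\}$ are products of bounded members of polynomial classes, so they form a polynomial class. By (T2), $\nu_n-\bar\nu_n$ is uniformly $O_{\mathrm P}(k^{-1/2})$ on it. The remainder has expected supremum at most $2\bar\nu_nF^21\{\|z\|>y\}$, which is uniformly small for large $y$. Together with (B.6), this proves the first claim.

The same truncation shows that $\nu_n(\|z\|^21\{\|z\|>r_0/2\})$ converges in probability to a constant. A multiple of it bounds $\widehat\nu_nF^2$ w.p.a. 1. ∎

## C Proof of Proposition 4

We first compute the estimators from $(b'\widehat\varepsilon_t,a'\widehat\varepsilon_t)$, with $(a,b)$ ranging over a compact subset of $\mathcal O$ and $x_i=k_i/k\in[1/C,C]$. The set $\mathcal O$ is invariant under separate positive rescalings of $a$ and $b$. We can therefore choose a compact $\mathcal T\subset\mathcal O$ that contains all indices used below. All remainders are uniform.

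By Proposition 3, $\widehat\nu_nf_{yb^\circ}=x_0y^\alpha+O_{\mathrm P}(k^{-1/2})$ for $y\in[1/2,2]$. Hence, w.p.a. 1, the $(k_0+1)$-th largest $b'\widehat\varepsilon_t$ equals $u_n\{\lambda(b)/x_0\}^\gamma/y_0$ for some $y_0=1+o_{\mathrm P}(1)$. Even if there are ties,
$$\widehat\nu_nf_{y_0b^\circ}\le x_0\le\widehat\nu_nf_{(1+1/k)y_0b^\circ}.$$
By Proposition 3(i) and (ii), both bounds equal $x_0y_0^\alpha+k^{-1/2}G_nf_{b^\circ}+o_{\mathrm P}(k^{-1/2})$. Define $y_1$ in the same way from $a$ and $k_1$. Then
$$\sqrt k(y_0^\alpha-1)=-\frac{G_nf_{b^\circ}}{x_0}+o_{\mathrm P}(1),\qquad\sqrt k(y_1^\alpha-1)=-\frac{G_nf_{a^\circ}}{x_1}+o_{\mathrm P}(1).\tag{C.1}$$
Proposition 3 and homogeneity also give
$$\begin{aligned}
x_0\widetilde\theta/u_n&=\widehat\nu_ng_{a,y_0b^\circ}=y_0^{\alpha-1}a'\mu(b^\circ)+k^{-1/2}G_ng_{a,b^\circ}+o_{\mathrm P}(k^{-1/2}),\\
x_1\widehat\gamma&=\widehat\nu_nh_{y_1a^\circ}=\gamma x_1y_1^\alpha+k^{-1/2}G_nh_{a^\circ}+o_{\mathrm P}(k^{-1/2}).
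\end{aligned}$$
Now $y_0^{\alpha-1}=(y_0^\alpha)^{1-\gamma}$ and $u_na'\mu(b^\circ)/x_0=c(a,b)(n/k_0)^\gamma$. Inserting (C.1) yields
$$\sqrt k\log\frac{\widetilde\theta}{c(a,b)(n/k_0)^\gamma}=G_n\psi_0+o_{\mathrm P}(1),\qquad\sqrt k(\widehat\gamma-\gamma)=G_n\psi_1+o_{\mathrm P}(1).\tag{C.2}$$

The actual forecast uses $(\widehat a,\widehat b)=(\widehat\Sigma_{n+1}'v,\widehat\Sigma_{n+1}'w)$. By Assumptions 1 and 4, this is within $O_{\mathrm P}(n^{-\xi})=o_{\mathrm P}(k^{-1/2})$ of $(a,b)=(\Sigma_{n+1}'v,\Sigma_{n+1}'w)$. It therefore lies in a fixed compact subset of $\mathcal O$ w.p.a. 1. Here we use that $\mathcal O$ is open in case (I) and that the matrices are diagonal in case (II). By (B.1),
$$\log\frac{\widehat\theta_{n,p}}{\theta_{n,p}}=\log\frac{\widetilde\theta}{c(\widehat a,\widehat b)(n/k_0)^\gamma}+(\widehat\gamma-\gamma)\log d+\log\frac{c(\widehat a,\widehat b)}{c(a,b)}+O(A_n).$$
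The third term is $o_{\mathrm P}(k^{-1/2})$, since $c$ is locally Lipschitz and nonzero on $\mathcal O$. Apply (C.2) at $(\widehat a,\widehat b)$, and use the asymptotic equicontinuity of $G_n$ to return to $(a,b)$. This proves (A.2).

Finally, with $y_0$ and $y_1$ evaluated at $(\widehat a,\widehat b)$, put
$$\widehat\psi_0=\frac{u_n}{x_0\widetilde\theta}\,g_{\widehat a,y_0\widehat b^\circ}-\frac{1-\widehat\gamma}{x_0}f_{y_0\widehat b^\circ},\qquad\widehat\psi_1=\frac{h_{y_1\widehat a^\circ}-\widehat\gamma f_{y_1\widehat a^\circ}}{x_1}.$$
Their indices and coefficients differ from those of $\psi_0$ and $\psi_1$ by $o_{\mathrm P}(1)$. By (4),
$$k\widehat J_t=(\widehat\psi_0+\widehat\psi_1\log d)(\widehat z_t),\qquad k\widehat s^2=\widehat\nu_n(\widehat\psi_0+\widehat\psi_1\log d)^2.$$
By Proposition 3(iii), the Gram matrix of $(\widehat\psi_0,\widehat\psi_1)$ in $L^2(\widehat\nu_n)$ differs by $o_{\mathrm P}(1)$ from that of $(\psi_0,\psi_1)$ in $L^2(\nu)$. The eigenvalues of the latter are bounded away from zero and infinity, by linear independence and compactness. This gives (A.3) uniformly in $d$, and the remaining claims follow. ∎

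## D Proof of Corollary 1

Write $\gamma=\gamma_1$ and $\alpha=1/\gamma$. We transform the data so that Assumption 3(II) applies.

*Step 1: the transformation.* By (H2), $\log\{s^{-\gamma_i}U_i(s)\}$ converges at rate $A_i(s)$. Constant scale factors can be moved from $\varepsilon$ into $\Sigma_t$ and $\widehat\Sigma_t$ without changing the forecast. We may thus assume that the limits are zero. Inversion then gives
$$s\bar F_i(s^{\gamma_i})=1+O(A_i(s)),\qquad i=0,1.\tag{D.1}$$
Apply the map $(x,y)\mapsto((x^+)^{\gamma/\gamma_0},y^+)$ to $Z_t$. The result is again a diagonal model of the form (1). Its innovations $\widetilde\varepsilon_t$ are the images of the $\varepsilon_t$, and its first volatility is raised to the power $\gamma/\gamma_0$. Assumption 1 is preserved, because this power is Lipschitz near one.

Since $R_s$ is 1-Lipschitz in each argument, (H1) and (D.1) show that the rescaled marginal and joint survival functions of $\widetilde\varepsilon$ converge. This gives Assumption 2. The polar form of $\nu$ yields
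$$R(1,y)=\int\min\{(x^{(1)})^\alpha,\,y(x^{(2)})^\alpha\}\,\Xi(\mathrm dx).$$
So $R(1,\cdot)$ is nondecreasing, concave and at most $y\wedge1$. Taking $y=s$ in (H1) shows that $1-R(1,y)\le Ky^\tau$ for all $y>0$. By concavity, slopes on $[y/2,2y]$ are at most the slope of the chord over $[y/4,y/2]$. Hence
$$|R(1,xy)-R(1,y)|\le K|x-1|(y\wedge y^\tau),\qquad x\in[1/2,2].\tag{D.2}$$

*Step 2: the second-order bound.* Consider
$$I(s)=s^{1-\gamma}\mathrm E[\widetilde\varepsilon^{(2)}1\{\bar F_0(\varepsilon^{(1)})\le1/s\}]=\int_0^\infty R_s\big(1,s\bar F_1(s^\gamma y)\big)\,\mathrm dy.$$
We have $s\bar F_1(s^\gamma y)\le Ky^{-\alpha}$ and $\alpha\beta>1$. By (H1), replacing $R_s$ with $R$ changes the integral by $O(s^\tau)$.

Fix a large $s_0$. For $sy^\alpha\ge s_0$, (D.1) gives $s\bar F_1(s^\gamma y)=y^{-\alpha}\{1+O(A_1(sy^\alpha))\}$. We bound $|R(1,s\bar F_1(s^\gamma y))-R(1,y^{-\alpha})|$ on three ranges.

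- If $y\ge1$, then (D.2) gives the bound $KA_1(s)y^{-\alpha}$.
- If $x=sy^\alpha\in[s_0,s]$, then (D.2) gives the bound $Ks^\tau A_1(x)x^{-\tau}$. By regular variation, this is uniformly $O(A_1(s))$ when $\rho_1>\tau$. Otherwise it is $O(s^{\tau+\delta})$ for every $\delta>0$.
- If $sy^\alpha<s_0$, then both arguments of $R(1,\cdot)$ exceed $s/K$, and the difference is $O(s^\tau)$.

Consequently,
$$I(s)=\int_0^\infty R(1,y^{-\alpha})\,\mathrm dy+O\big(A_1(s)+s^{\tau+\delta}\big),$$
and the integral is positive. Put $s'=1/\bar F_0(s^{\gamma_0})=s\{1+O(A_0(s))\}$. Then
$$s^{1-\gamma}\mathrm E[\widetilde\varepsilon^{(2)}1\{\widetilde\varepsilon^{(1)}>s^\gamma\}]=(s/s')^{1-\gamma}I(s').$$
Thus Assumption 3(II) holds with $A(s)=\sup_{x\ge s}\{A_0(x)+A_1(x)+x^{\tau+\delta}\}$. For small $\delta$, (H4) implies Assumption 4.

*Step 3: the negative part.* W.p.a. 1, the forecast and standard error in the transformed model are those of the corollary. The target differs, in that $\varepsilon^{(2)}$ is replaced by its positive part. By (H1) and Step 1,
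$$\mathrm P\{\varepsilon^{(2)}\le0,\ \bar F_0(\varepsilon^{(1)})\le p\}=p\{1-R_{1/p}(1,\bar F_1(0)/p)\}=O(p^{1-\tau}).$$
As in Cai et al. (2015), we apply Hölder's inequality. With (H3), it bounds the contribution of the negative part to $\theta_p(e_2,e_1)$ by $Kp^{-1+(1-\tau)(1-\gamma)}$. Relative to $p^{-\gamma}$, this is $O(p^{-\tau(1-\gamma)})=o(k^{-1/2})$.

The two targets are therefore interchangeable. Theorem 1 gives the first claim. Equation (A.2) gives (6) with $\Theta_n=G_n\psi_0$ and $\Gamma_n=\sqrt q\,G_n\psi_1$, evaluated at $(a,b,x_0,x_1)=(e_2,e_1,1,q)$. ∎

## E Proof of Theorem 2

As in Appendix A, we may assume that on $B_n$ the matrix $\Sigma_{n+1}$ lies in a compact set $\mathcal S$ with $(S'v,S'w)\in\mathcal O$ for all $S\in\mathcal S$ and $(v,w)\in\mathcal W$. We work on $B_n$ throughout. For $G\in\ell^\infty(\mathcal G)$, put
$$M(G,S)=\sup\big|G\psi[S'v,S'w,x_0,x_1,\varphi]\big|,$$
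where $(v,w)\in\mathcal W$, $x_0,x_1\in[1/C,C]$ and $\varphi\in[0,\pi/2]$. This functional is Lipschitz in $G$, uniformly in $S$. It is continuous in $S$ when $G$ is continuous.

Let $\Psi_S$ be the distribution function of $M(W,S)$. By (T5), it is Lipschitz, uniformly in $S\in\mathcal S$. Hence $\Psi_S(y)$ is jointly continuous in $(S,y)$.

In (8), $\arctan\log d$ ranges over $[0,\pi/2)$, and the ratios $k_i/k$ form a grid of mesh $1/k$. Proposition 4 and asymptotic equicontinuity give
$$M_n:=\sup|T_n|=M(G_n,\Sigma_{n+1})+o_{\mathrm P}(1).$$
By Proposition 3(i) and the probability integral transform, conditionally on $B_n$,
$$\Psi_{\Sigma_{n+1}}(M_n)\overset d\longrightarrow\mathrm{Uniform}(0,1).\tag{E.1}$$

Now let $G_n^*f=k^{-1/2}\sum_{t=1}^nN_tf(\widehat z_t)$, and let $\mathrm P^*$ denote probability over the multipliers. Under $\mathrm P^*$, this process is centered Gaussian with covariance $\widehat\nu_n(fg)$. Every subsequence has a further subsequence along which the conclusions of Proposition 3(iii), and the approximation of $\widehat\psi$ by $\psi$, hold almost surely.

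Along it, the finite-dimensional laws of $G_n^*$ converge to those of $W$. By (T1) and the bound on $\widehat\nu_nF^2$, the $L^2(\widehat\nu_n)$ covering numbers of $\mathcal G$ at radius $x\in(0,1)$ are at most $Kx^{-K}$. Together with the uniform convergence of the covariances, (T4) gives asymptotic equicontinuity in the index. So $G_n^*$ converges weakly to $W$ under $\mathrm P^*$, and
$$M_n^*=\sup|G_n^*\widehat\psi|=M(G_n^*,\Sigma_{n+1})+o_{\mathrm P^*}(1).$$
Weak convergence to $W$ is uniform over bounded Lipschitz functionals. Since $M(\cdot,S)$ and $\Psi_S$ are Lipschitz uniformly in $S$, we conclude that
$$\sup_y|\mathrm P^*\{M_n^*\le y\}-\Psi_{\Sigma_{n+1}}(y)|=o_{\mathrm P}(1).$$
Thus $\Psi_{\Sigma_{n+1}}(\widehat c_n)=1-\iota+o_{\mathrm P}(1)$. Finally,
$$\{\Psi_{\Sigma_{n+1}}(M_n)<\Psi_{\Sigma_{n+1}}(\widehat c_n)\}\subset\{M_n\le\widehat c_n\}\subset\{\Psi_{\Sigma_{n+1}}(M_n)\le\Psi_{\Sigma_{n+1}}(\widehat c_n)\},$$
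so (E.1) completes the proof. ∎

## F Proofs of Propositions 1 and 2

**Proof of Proposition 1:** Let $H(x)$, $0\le x\le1$, be a piecewise smooth path of positive definite matrices with roots $\Sigma(x)$. Let $|\dot H|_H$ be the Frobenius norm of $H^{-1/2}\dot HH^{-1/2}$. It is unchanged when the same congruence is applied to $H$ and $\dot H$.

We claim that $\|\Sigma^{-1}\dot\Sigma\|\le|\dot H|_H$. For the Cholesky factor, $\Sigma^{-1}\dot\Sigma$ is lower triangular, and adding its transpose gives $\Sigma^{-1}\dot H(\Sigma^{-1})'$. For the symmetric root with eigenvalues $s_i$, the entries of $\Sigma^{-1}\dot\Sigma$ in an eigenbasis are $\dot H_{ij}/\{s_i(s_i+s_j)\}$. Their absolute values are at most $|\dot H_{ij}|/(s_is_j)$. The claim follows in both cases, and Gronwall's inequality gives
$$\|\Sigma(0)^{-1}\Sigma(1)-I\|\le\exp\Big(\int_0^1|\dot H|_H\,\mathrm dx\Big)-1.\tag{F.1}$$

Let $H_t(\vartheta)$ solve the recursion from the infinite past. On a small ball around $\vartheta^\circ$, define
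$$L_t=1+\sum_i\sup_\vartheta|\partial H_t(\vartheta)/\partial\vartheta_i|_{H_t(\vartheta)}.$$
We first show that $\mathrm EL_t^{1/\xi}<\infty$. Below, $\partial$ is any partial derivative, $\varrho\in(0,1)$ is a constant, and all bounds are uniform on the ball.

(a) We have $H_t=\sum_{j\ge0}\Pi_2^j\Omega(\Pi_2^j)'+\sum_{j\ge0}y_jy_j'$ with $y_j=\Pi_2^j\Pi_1Z_{t-1-j}$. Therefore $\|H_t^{-1/2}\|\le K$ and $\|H_t^{-1/2}y_j\|\le1$. It follows that
$$|\partial H_t|_{H_t}\le K+K\sum_j\|\partial y_j\|\le K+K\sum_j\varrho^j\|Z_{t-1-j}\|,$$
which has a moment of order $1/\xi$.

(b) Put $\Lambda_t=1+\sum_i\sup_\vartheta\{\|\nabla\log\sigma_{t,i}(\vartheta)\|+\sigma_{t,i}(\vartheta^\circ)/\sigma_{t,i}(\vartheta)\}$. Expand $\sigma_{t,i}^2$ as a geometric series and use $x\wedge1\le x^{s/2}$ for $s\in(0,1]$, as in Francq and Zakoïan (2004). This gives
$$|\partial\log\sigma_{t,i}^2(\vartheta)|+\frac{\sigma_{t,i}^2(\vartheta^\circ)}{\sigma_{t,i}^2(\vartheta)}\le K+K\sum_j\{1+j+(\pi_{2i}^\circ/\pi_{2i})^j\}\varrho^{js}|Z_{t-1-j,i}|^s.$$
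Choosing first $s$ and then the ball small enough gives $\Lambda_t$ a moment of any prescribed order.

Next, $Q_t=\Omega/(1-\pi_2)+\sum_jy_jy_j'$ with $y_j=(\pi_1\pi_2^j)^{1/2}\eta_{t-1-j}$. The $i$-th row of $\Sigma_t$ has norm $\sigma_{t,i}(\vartheta^\circ)$, so $|\eta_{t,i}(\vartheta^\circ)|\le\|\varepsilon_t\|$. Hence
$$\|y_j\|\le\bar y_j:=K\varrho^j\Lambda_{t-1-j}\|\varepsilon_{t-1-j}\|.$$
Also $|\partial y_j|\le m_j|y_j|$ coordinatewise, with $m_j=K(j+\Lambda_{t-1-j})$. As in (a), both $|\partial Q_t|_{Q_t}$ and $\|Q_t^{1/2}\|$ are at most $K(1+\sum_jm_j\bar y_j)$. Moreover, $|\partial\log Q_{t,ii}|\le K(1+\sum_jm_j\bar y_j^s)$ for every $s\in(0,1]$. By congruence invariance,
$$\begin{aligned}
|\partial H_t|_{H_t}&\le|\partial Q_t|_{Q_t}+K\|Q_t^{-1/2}\|\,\|V_t^{-1}\partial V_t\|\,\|Q_t^{1/2}\|\\
&\le K\Big(1+\sum_jm_j\bar y_j\Big)\Big(\Lambda_t+\sum_jm_j\bar y_j^s\Big).
\end{aligned}$$
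Take $s$ and the ball small. By the inequalities of Hölder and Minkowski, the first factor has a moment of some order above $1/\xi$, and the second has a moment of any prescribed order. Thus $\mathrm EL_t^{1/\xi}<\infty$.

It remains to treat the starting values. In both models, $\|Z_t\|$ and the suprema over the ball of $\|H_t\|$, $\|H_t^{-1}\|$ and, in (b), $\|Q_t\|$ have a moment of some positive order. Their maxima over $-\ell_n\le t\le n+1$ are therefore $O_{\mathrm P}(n^K)$.

The start-up errors in the BEKK matrix and in $\sigma_{t,i}^2$ decay geometrically, and that in $Q_t$ is a geometric convolution of such errors. So the computed matrices $\widehat H_t$ satisfy
$$\max_{1\le t\le n+1}\|\widehat H_t-H_t(\widehat\vartheta)\|=O_{\mathrm P}(n^K\varrho^{\ell_n}),$$
which vanishes faster than any power of $n$.

Join $H_t(\vartheta^\circ)$ to $H_t(\widehat\vartheta)$ along the parameter segment, and continue to $\widehat H_t$ along a straight line. W.p.a. 1, the integral in (F.1) is at most $L_t\|\widehat\vartheta-\vartheta^\circ\|+o_{\mathrm P}(1/n)$, uniformly in $t$. Since $\max_tL_t=o_{\mathrm P}(n^\xi)$, Assumption 1 follows. ∎

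**Proof of Proposition 2:** Both laws are regularly varying with index $\alpha$. The measure $\Xi$ is uniform in the spherical case and is concentrated on the points $\pm e_j$ in the independent case. For a $t_\alpha$ variable $T$, integrating the density gives constants $c_0,c_1>0$ with
$$\mathrm P\{T>u\}=c_0u^{-\alpha}\{1+O(u^{-2})\},\qquad\mathrm E[T1\{T>u\}]=c_1u^{1-\alpha}\{1+O(u^{-2})\}.\tag{F.2}$$
Let $\|b\|=1$ and $u=s^\gamma$. In the spherical case, $\mathrm E[\varepsilon\mid b'\varepsilon]=(b'\varepsilon)b$, so (F.2) proves the claim.

In the independent case, call a coordinate *large* if its absolute value exceeds $u/(2\sqrt D)$. Let $E_j$ be the event that no coordinate other than the $j$-th is large. On $E_j$, the sum $S_j=\sum_{i\ne j}b_i\varepsilon^{(i)}$ satisfies $|S_j|\le u/2$. If also $b'\varepsilon>u$, then the $j$-th coordinate is large.

The events $\{b'\varepsilon>u\}\cap E_j$ are therefore disjoint. They exhaust $\{b'\varepsilon>u\}$ except when at least two coordinates are large, which contributes $O(u^{1-2\alpha})$ to $\mathrm E[\varepsilon1\{b'\varepsilon>u\}]$. Condition on all coordinates but the $j$-th and apply (F.2). Uniformly in $b$, and for $i\ne j$,
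$$\begin{aligned}
\mathrm E[\varepsilon^{(j)}1\{b'\varepsilon>u\}1_{E_j}]&=c_1\operatorname{sgn}(b_j)|b_j|^{\alpha-1}\mathrm E[(u-S_j)^{1-\alpha}1_{E_j}]+O(u^{-\alpha-1}),\\
\mathrm E[\varepsilon^{(i)}1\{b'\varepsilon>u\}1_{E_j}]&=c_0|b_j|^\alpha\mathrm E[\varepsilon^{(i)}(u-S_j)^{-\alpha}1_{E_j}]+O(u^{-\alpha-2}).
\end{aligned}$$
By symmetry, $\mathrm E[\varepsilon^{(i)}1_{E_j}]=0$. The variances are finite, and $\mathrm P(E_j)=1-O(u^{-\alpha})$. A Taylor expansion in $S_j/u$ shows that the two expectations on the right are $u^{1-\alpha}+O(u^{-\alpha-1})$ and $O(u^{-\alpha-1})$, respectively.

Hence $u^{\alpha-1}\mathrm E[\varepsilon1\{b'\varepsilon>u\}]$ is within $O(u^{-2})=O(s^{-2/\alpha})$ of its limit $\mu(b)$, whose $j$-th entry is $c_1\operatorname{sgn}(b_j)|b_j|^{\alpha-1}$. ∎
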